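\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\bibpunct{(}{)}{;}{a}{}{;}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}

\title{Finite Sample Properties of the Sign Test under Negative and Positive Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We determine the direction in which two broad classes of dependence distort the sign test, at every sample size. First, the two-sided test is valid at every level for Gaussian data with arbitrary variances and arbitrary nonpositive correlations. This follows from an extension of Slepian's inequality to intermediate order statistics. A related argument justifies binomial critical values for counts of exceedances over higher quantiles. Second, the two-sided test rejects with probability at least $\alpha$ at every level $\alpha\le 1/2$ under symmetric cluster random effects and under totally positive Gaussian dependence. The constant $1/2$ is sharp. The proof rests on a new tail inequality for Rademacher sums with integer weights. Both conclusions carry over to approximate sign tests with few clusters, and both fail for the randomization test based on the $t$-statistic.
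\end{abstract}

\section{Introduction}

Randomization tests are a standard tool for inference with few clusters. The researcher computes one estimate per cluster and treats these estimates as independent normal variables with unknown, unequal variances \citep{crs}. The number of clusters stays fixed in the limit, so the behavior of the test is a finite sample question even when the data set is large.

Independence is the weak point of this approach, because the clusters are chosen by the researcher and may be chosen wrongly. \citet{cai} studies the consequences for the sign test. Besides proving unbiasedness for independent heterogeneous data, that paper shows that the test over-rejects at levels below $1/4$ in two Gaussian models: equicorrelation, and a single correlated pair. These examples suggest a general rule, which also motivates the test for the level of clustering in \citet{cai23}. Positive dependence should spread out the count of positive signs and make the test liberal. Negative dependence should concentrate the count and make the test conservative. For the variance of the count, the rule is immediate. For a rejection probability it is not, since the count need not be close to normal, or even unimodal.

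We prove both halves of the rule for large classes of models. Our first result is that the sign test controls size under every Gaussian law with nonpositive correlations, and that its size falls whenever a correlation becomes more negative. We also extend validity to one-sided tests for higher quantiles. Our second result is that the rejection probability is at least $\alpha$ for all $\alpha\le1/2$ whenever the dependence can be represented by randomly merging signs into blocks. This covers any number of clusters of any sizes with symmetric, possibly non-normal, random effects. It also covers every totally positive Gaussian law, where the inequality is strict unless the data are independent. The two models of \citet{cai} are special cases, and the result is false for every $\alpha>1/2$.

Several literatures bear on these results. \citet{gr} study the sign test under serial dependence asymptotically, and \citet{cd} give exact sign tests under a mediangale condition, which keeps the signs independent. The inequality of \citet{slepian} compares only the smallest and largest order statistics. \citet{hoeffding} compares the tails of a sum of independent indicators with binomial tails. His theorem extends to strongly Rayleigh indicators \citep{bbl}, a condition much stronger than negative association. Negatively correlated Gaussians are negatively associated \citep{jp}, so their counts are dominated by the independent count in convex order \citep{shao}. The reverse holds under positive association \citep{ddr}. Convex order yields Chernoff-type bounds, but it does not compare tail probabilities at a given critical value. Nor does negative correlation protect tests in general: it reverses the Simes inequality, for example \citep[see][]{lw}. We are not aware of earlier exact tail comparisons for either of the classes treated here.

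Section 2 fixes notation, Section 3 states the results, and Section 4 closes with open questions. Proofs are collected in the appendix.

\section{Set up and Notation}

Let $X_1,\dots,X_q$ have continuous marginal distributions. The null hypothesis is that each has median $\mu_0$. Put $Y_i=X_i-\mu_0$ and
\[
S=\sum_{i=1}^q\sgn(Y_i),\qquad N=\#\{i:Y_i>0\}=\frac{q+S}{2}.
\]
Let $\eta_1,\eta_2,\dots$ be independent fair signs and $R_n=\eta_1+\dots+\eta_n$. Let $U$ be uniform on $(-1,1)$ and independent of everything else. Inequalities between vectors or matrices are entrywise, and $0<\alpha<1$ throughout.

\subsubsection*{Two-Sided Test}
Define $c\in(0,q+1)$ by $P(|R_q+U|\ge c)=\alpha$, and set
\[
\phi_2(Y)=P(|S+U|\ge c\mid Y).
\]
This is the usual sign test, with $U$ carrying out the randomization at the boundary. It has size exactly $\alpha$ under independence. The non-randomized test is the special case in which $\alpha$ is an attainable level.

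\subsubsection*{One-Sided Test}
Similarly, $\phi_1(Y)=P(S+U\ge c_1\mid Y)$, where $P(R_q+U\ge c_1)=\alpha$. If $S$ is symmetric and $\alpha\le1/2$, then $E[\phi_1]$ is half the rejection probability of the two-sided test at level $2\alpha$.

\section{Results}

\subsection{Validity under Negative Correlation}

\begin{assumption}\label{a:neg}
$Y\sim \mathrm N(\delta,\Sigma)$, where $\Sigma_{ii}>0$ and $\Sigma_{ij}\le0$ for all $i\ne j$.
\end{assumption}

The matrix $\Sigma$ may be singular. Examples include first differences of independent normal observations and deviations of i.i.d.\ normal observations from their group means. Only the signs of $Y$ matter, so our results also apply to data with a Gaussian copula and arbitrary continuous marginals. The classical comparison result is the following.

\begin{theorem}[\citealt{slepian}]\label{t:slepian}
For a Gaussian vector with fixed means and variances, $P(N\ge q)$ is nondecreasing and $P(N\ge1)$ is nonincreasing in each covariance.
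\end{theorem}

The sign test needs the intermediate thresholds. Under Assumption \ref{a:neg}, the first comparison extends to all of the upper half.

\begin{proposition}\label{p:neg}
Let $\Sigma\le\Sigma'$ have the same diagonal, and let both satisfy Assumption \ref{a:neg}.
\begin{itemize}
\item[(a)] If $\delta\le0$, then $P_{\delta,\Sigma}(N\ge k)\le P_{\delta,\Sigma'}(N\ge k)$ for every integer $k>q/2$.
\item[(b)] If $\delta=0$, then $E_\Sigma[\phi_2]\le E_{\Sigma'}[\phi_2]\le\alpha$ for every $\alpha$. The last inequality is strict unless $\Sigma'$ is diagonal.
\item[(c)] If $\delta\le0$ and $\alpha\le1/2$, then $E_{\delta,\Sigma}[\phi_1]\le\alpha$.
\end{itemize}
\end{proposition}

By (b), the usual order statistic confidence interval for the median keeps its coverage. Part (a) also applies to estimation. Let $q$ be odd and let the $X_i$ be jointly normal with common mean $\mu$ and nonpositive correlations. Taking $\delta=-(b,\dots,b)$ shows that $P(|\mathrm{Med}(X)-\mu|>b)$ is at most its value under independence, for every $b>0$. Likewise, a majority vote among better-than-chance voters with such a Gaussian copula errs no more often than it would if they were independent.

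\begin{remark}
Slepian's argument differentiates in a covariance. For $k=q$, the derivative is a positive multiple of a probability. For intermediate $k$, it is a multiple of the difference between two adjacent point probabilities of a count in dimension $q-2$. We sign this difference by showing that it obeys a recursion that lowers the dimension by two again. The recursion closes because nonpositive correlation survives conditioning.
\end{remark}

\subsubsection{Validity at Other Quantiles}

The sign test for a higher quantile compares $N$ with a $\text{Binomial}(q,p)$ distribution, where $p<1/2$. Its critical value is typically far below $q/2$, so a separate argument is needed.

\begin{proposition}\label{p:quant}
Given Assumption \ref{a:neg}, suppose $P(Y_i>0)\le p\le1/2$ for all $i$. Let $B\sim\text{Binomial}(q,p)$. Then
\[
P(N\ge k)\le P(B\ge k)\qquad\text{for every integer }k\ge qp+1+1.2\sqrt{qp(1-p)}.
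\]
\end{proposition}

When $qp$ is large, this covers one-sided levels up to about $1-\Phi(1.2)\approx0.115$. Some restriction on $k$ is needed, since Theorem \ref{t:slepian} reverses the inequality at $k=1$. In multiple testing with one-sided $z$-tests, $N$ can be taken to be the number of false rejections. The single-step binomial cutoff of \citet{guo}, derived under independence, therefore still controls the probability of $k$ or more false rejections under Assumption \ref{a:neg}, whenever $k$ is in the stated range.

\subsection{Size Distortion under Positive Dependence}

With positive correlations there is no monotonicity to exploit. Let $q\ge4$ and $\delta=0$, and let $Y_3,\dots,Y_q$ be perfectly correlated and independent of $(Y_1,Y_2)$. Then $P(N\ge q-1)=\frac12\{1-P(Y_1<0,Y_2<0)\}$, which \emph{decreases} in $\Sigma_{12}$. We therefore compare with independence directly.

Call a distribution on $\{-1,1\}^q$ a \emph{block law} if, for some partition of $\{1,\dots,q\}$, the signs are constant within blocks, independent across blocks, and fair in all blocks except at most one.

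\begin{assumption}\label{a:pos}
The distribution of $(\sgn Y_1,\dots,\sgn Y_q)$ is a mixture of block laws.
\end{assumption}

When all blocks are fair, these are the divide and color models of \citet{st}. The assumption holds in each of the following cases.

\begin{itemize}
\item[(i)] \emph{Cluster random effects.} Let $Y_i=\lambda_iZ_{g(i)}+\varepsilon_i$, where $g(i)$ is the cluster of unit $i$ and $\lambda_i\ge0$. The $Z_g$ and $\varepsilon_i$ are independent, continuous and symmetric about zero. Condition on all their absolute values. Then $Y_i$ takes the sign of $Z_{g(i)}$ if $|\varepsilon_i|<\lambda_i|Z_{g(i)}|$, and the sign of $\varepsilon_i$ otherwise. This is a block law.

\item[(ii)] \emph{Totally positive Gaussians.} Let $Y\sim\mathrm N(\delta,\Sigma)$, where $\Sigma^{-1}$ has nonpositive off-diagonal entries and $\Sigma^{-1}\delta\ge0$. With $\delta=0$, this includes positive equicorrelation, first order autoregressions with positive coefficients, and spatial conditional autoregressions with nonnegative weights. Given $|Y_1|,\dots,|Y_q|$, the probability of the sign vector $s$ is proportional to
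\[
\prod_{i<j}\big(1+(e^{2J_{ij}}-1)1\{s_i=s_j\}\big)\prod_i\big(1+(e^{2h_i}-1)1\{s_i=1\}\big),
\]
where $J_{ij}=-(\Sigma^{-1})_{ij}|Y_iY_j|\ge0$ and $h_i=(\Sigma^{-1}\delta)_i|Y_i|\ge0$. Expanding the products as in \citet{fk} gives a mixture of block laws. In each term, the signs forced to equal $1$ form the exceptional block.

\item[(iii)] \emph{Independent data under the alternative.} Let the $Y_i$ be independent with $p_i=P(Y_i>0)\ge1/2$. Put each $i$ in an exceptional block of sign $1$ independently with probability $2p_i-1$, and leave the other indices as singletons.
\end{itemize}

\begin{proposition}\label{p:pos}
Let $q\ge2$.
\begin{itemize}
\item[(a)] Given Assumption \ref{a:pos}, $E[\phi_2]\ge\alpha$ for every $\alpha\le1/2$.
\item[(b)] The inequality is strict if the mixture gives positive weight to partitions with exactly $q-1$ blocks. In particular, it is strict in case (ii) unless $\Sigma$ is diagonal.
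\item[(c)] For every $\alpha>1/2$, there are a $q$ and a centered Gaussian model satisfying both (i) and (ii) for which $E[\phi_2]<\alpha$.
\end{itemize}
\end{proposition}

The main step is the following inequality, which may be of separate interest. It says that merging the steps of a simple random walk makes every tail beyond the largest merged step at least as heavy.

\begin{proposition}\label{p:block}
Let $n_1,\dots,n_m$ be positive integers with sum $q$, and let $T=\sum_jn_j\eta_j$. Then
\[
P(|T+U|\ge x)\ \ge\ P(|R_q+U|\ge x)\qquad\text{for all }x\ge\max_jn_j.
\]
\end{proposition}

\begin{remark}
Case (iii) and the two Gaussian models of \citet{cai} need only partitions with at most one block that is not a singleton. For such partitions the inequality holds for all $x$, by unimodality of the binomial. The unbiasedness and over-rejection results of that paper thus have a common source. With several blocks, $T$ need not be unimodal and the inequality can fail for small $x$.
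\end{remark}

\subsection{Approximate Randomization Tests}

The function $\phi_2$ is bounded, and it is continuous off the coordinate hyperplanes. Our results therefore pass to the limit when the number of clusters is fixed.

\begin{corollary}
Suppose the vector $\hat Y_n$ of centered and scaled cluster estimates converges in distribution to $\mathrm N(0,\Sigma)$, where $\Sigma$ is nonsingular and not diagonal.
\begin{itemize}
\item[(a)] If the off-diagonal entries of $\Sigma$ are nonpositive, then $\lim_nE[\phi_2(\hat Y_n)]<\alpha$.
\item[(b)] If those of $\Sigma^{-1}$ are nonpositive and $\alpha\le1/2$, then $\lim_nE[\phi_2(\hat Y_n)]>\alpha$.
\end{itemize}
\end{corollary}

\begin{remark}
Neither statement holds for the sign-change test of \citet{crs} based on $|t|$, or equivalently on $|\sum_iY_i|$. With $q=7$, its non-randomized 5\% version rejects when the observed value is among the largest 3 of the 64 values obtained by changing signs. Let $Y_1,\dots,Y_5$ be i.i.d.\ $\mathrm N(0,\tau^2)$, independent of a standard normal pair $(Y_6,Y_7)$ with correlation $\rho$. As $\tau\to\infty$, the test rejects exactly when the first five signs agree and the last two do not both oppose them. Its size tends to
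\[
\frac1{16}\Big(\frac34-\frac{\arcsin\rho}{2\pi}\Big).
\]
This is decreasing in $\rho$, and it exceeds $0.05$ at $\rho=-1/2$. The test is also biased under independence: with $\rho=0$ and a common mean $\mu$ such that $1\ll\mu\ll\tau$, its power tends to $1/32<3/64$. Discarding magnitudes thus buys the sign test guarantees that the $t$-based test lacks.
\end{remark}

\section{Conclusion}

The sign test remains valid under any nonpositive Gaussian correlation. Under unmodeled symmetric cluster effects or totally positive Gaussian dependence, its rejection probability is never below the nominal level when that level is at most $1/2$. Both statements hold at every sample size and allow arbitrary heterogeneity in scale. We leave three questions open. We do not know whether Proposition \ref{p:pos} holds for all nonnegative correlation matrices, such as those produced by two-way clustering. We have not treated $p>1/2$ in Proposition \ref{p:quant}. Finally, we have not shown that two-sided power is monotone under negative correlation.

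\appendix
\section*{Appendices}
\section{Proofs}

We begin with a lemma that underlies Propositions \ref{p:neg} and \ref{p:quant}. Write $I_i=1\{Y_i>0\}$, $N_{-i}=N-I_i$ and $N_{-ij}=N-I_i-I_j$. A nonsingular Gaussian density satisfies $\partial f/\partial\Sigma_{ij}=\partial^2f/\partial y_i\partial y_j$ for $i\ne j$ \citep{plackett}. Integrating gives, for any function $h$ of the indicators,
\begin{equation}\label{e:plackett}
\frac{\partial}{\partial\Sigma_{ij}}E[h(I)]=f_{ij}(0,0)\,E[\Delta_i\Delta_jh(I)\mid Y_i=Y_j=0].
\end{equation}
Here $f_{ij}$ is the density of $(Y_i,Y_j)$, and $\Delta_ih$ is the value of $h$ at $I_i=1$ minus its value at $I_i=0$.

For $0<p\le1/2$, put $\bar p=1-p$. Let $\mathcal G_n(p)$ be the set of nonsingular Gaussian laws on $\mathbf R^n$ with nonpositive covariances and $P(Y_i>0)\le p$ for all $i$. For $n=0$ we set $N=0$.

\begin{lemma}\label{l:key}
Let $Y$ have a law in $\mathcal G_n(p)$, and let $a_x=P(N=x)$.
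\begin{itemize}
\item[(a)] For $0\le x\le n$,
\begin{equation}\label{e:key}
p(n-x)a_x-\bar p(x+1)a_{x+1}=\sum_i(p-E[I_i])P(N_{-i}=x)+w_{x-1}-w_x.
\end{equation}
Here $w=0$ if $n\le1$. Otherwise $w$ is a nonnegative multiple of a mixture of mass functions of $N$ under laws in $\mathcal G_{n-2}(p)$.
\item[(b)] $a_{x+1}\le a_x$ for all integers $x\ge(n-1)/2$, with strict inequality if $n/2\le x\le n$.
\item[(c)] $\sum_{x>y}(x-np)a_x\le p(n-y)a_y$ for $0\le y\le n$.
\end{itemize}
\end{lemma}

\begin{proof}
First, conditioning on $Y_i=0$ maps $\mathcal G_n(p)$ into $\mathcal G_{n-1}(p)$. Indeed, $\delta\le0$ because $p\le1/2$. The conditional means and covariances are
\[
\delta_l-\Sigma_{li}\delta_i/\Sigma_{ii}\le\delta_l,\qquad \Sigma_{ll'}-\Sigma_{li}\Sigma_{l'i}/\Sigma_{ii}\le\Sigma_{ll'}.
\]
The covariances thus stay nonpositive. The means and variances do not increase, so neither does $P(Y_l>0)=\Phi(\delta_l/\sqrt{\Sigma_{ll}})$.

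(a) We have
\[
E[(p-I_i)1\{N_{-i}=x\}]=pP(I_i=0,N=x)-\bar pP(I_i=1,N=x+1).
\]
Summing over $i$ gives the left side of \eqref{e:key}. It remains to compute $-\sum_i\Cov(I_i,1\{N_{-i}=x\})$. For $s\in[0,1]$, let $P^{i,s}$ be the law obtained by multiplying all covariances between $Y_i$ and the other coordinates by $s$. It lies in $\mathcal G_n(p)$, and it makes $Y_i$ independent of the rest when $s=0$. Apply \eqref{e:plackett} to $h=I_i1\{N_{-i}=x\}$ and integrate over $s$. This gives \eqref{e:key} with
\[
w_x=\sum_i\sum_{j\ne i}|\Sigma_{ij}|\int_0^1f^{i,s}_{ij}(0,0)\,P^{i,s}(N_{-ij}=x\mid Y_i=Y_j=0)\,ds.
\]
The conditional laws lie in $\mathcal G_{n-2}(p)$ by the first paragraph.

(b) We may take $p=1/2$ and $x\le n$, and we use induction on $n$. Since $x-1\ge(n-3)/2$, the induction hypothesis gives $w_{x-1}\ge w_x$. This also holds when $n\le1$. By \eqref{e:key}, $(x+1)a_{x+1}\le(n-x)a_x$. Now $a_x>0$ and $n-x\le x+1$, and the latter inequality is strict if $x\ge n/2$.

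(c) Sum \eqref{e:key} over $x\ge y$. The left side becomes $p(n-y)a_y-\sum_{x>y}(x-np)a_x$. The right side is at least $w_{y-1}\ge0$.
\end{proof}

\subsection{Proof for Proposition \ref{p:neg}}

The case $q=1$ is trivial. Suppose first that $\Sigma$ and $\Sigma'$ are nonsingular. The segment joining them stays in $\mathcal G_q(1/2)$. Along it, \eqref{e:plackett} gives
\[
\frac{\partial P(N\ge k)}{\partial\Sigma_{ij}}=f_{ij}(0,0)\,(a_{k-2}-a_{k-1}),\qquad a_x=P(N_{-ij}=x\mid Y_i=Y_j=0).
\]
Apply Lemma \ref{l:key}(b) with $n=q-2$ and $x=k-2$. The derivative is nonnegative if $2k\ge q+1$, and positive if $q+2\le2k\le2q$. This proves (a) for nonsingular matrices. For singular ones, multiply all off-diagonal entries by $s<1$ and let $s\to1$.

Let $\delta=0$. For $r\ge1$ with the parity of $q$, symmetry gives $P(|S|\ge r)=2P(N\ge(q+r)/2)$. The test $\phi_2$ is a nondecreasing, nonconstant function of $|S|$. It is therefore a constant plus a nonzero nonnegative combination of such indicators $1\{|S|\ge r\}$ with $2\le r\le q$. So (a) gives $E_\Sigma[\phi_2]\le E_{\Sigma'}[\phi_2]$. If $\Sigma'$ is not diagonal, multiply its off-diagonal entries by $s$. The rejection probability is then continuous on $[0,1]$, strictly decreasing on $[0,1)$, and equal to $\alpha$ at $s=0$. This proves (b).

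Finally, $\phi_1$ is nondecreasing in each $Y_i$, so its expectation over $\delta\le0$ is largest at $\delta=0$. There (c) follows from (b) and symmetry. \qed

\subsection{Proof for Proposition \ref{p:quant}}

By raising the means and by continuity, we may assume that $E[I_i]=p$ for all $i$ and that $\Sigma$ is nonsingular. We may also assume $2\le k\le q$. Write
\[
\lambda=qp,\quad\sigma^2=qp\bar p,\quad t=k-1-\lambda\ge1.2\sigma,\quad b_x=P(B=x),\quad\gamma=P(B\ge k).
\]
We use the binomial identities
\begin{equation}\label{e:bin}
E[(B-\lambda)1\{B\ge j\}]=\bar pjb_j=p(q-j+1)b_{j-1}.
\end{equation}

\subsubsection*{An Exact Formula}
As in Stein's method for the binomial \citep{ehm}, put $C(x)=\Cov(1\{B>x\},1\{B\ge k\})$ and $g(x)=C(x)/(p(q-x)b_x)$ for $0\le x<q$. Set $g(-1)=g(q)=0$. By \eqref{e:bin}, for $0\le x\le q$,
\[
p(q-x)g(x)-\bar pxg(x-1)=\frac{C(x)-C(x-1)}{b_x}=\gamma-1\{x\ge k\}.
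\]
Multiply by $P(N=x)$, sum over $x$, and use \eqref{e:key} with $n=q$. This gives
\[
\gamma-P(N\ge k)=\sum_{x=0}^{q-1}g(x)(w_{x-1}-w_x)=\sum_{j=1}^{q-1}w_{j-1}\{g(j)-g(j-1)\}.
\]
For $1\le j\le q-1$, let $v_j=j(q-j)b_j$ and $u_j=w_{j-1}/v_j\ge0$. Then
\[
p\bar p\,v_j\{g(j)-g(j-1)\}=\bar pjC(j)-p(q-j)C(j-1).
\]
Now $C(x)=\gamma P(B\le x)$ for $x\le k-1$, and $C(x)=(1-\gamma)P(B>x)$ for $x\ge k-1$. By \eqref{e:bin}, the right side above equals $\gamma E(j-B)_+$ for $j<k$ and $-(1-\gamma)E(B-j)_+$ for $j\ge k$. Hence
\begin{equation}\label{e:exact}
p\bar p\,\{\gamma-P(N\ge k)\}=\gamma\sum_{j=1}^{k-1}u_jE(j-B)_+-(1-\gamma)\sum_{j=k}^{q-1}u_jE(B-j)_+.
\end{equation}
If $k=q$ we are done, so suppose $k\le q-1$.

\subsubsection*{Bounding the Two Sums}
Let $\nu=1+(q-2)p\le\lambda+1$. The weight $v_j$ is proportional to the $\text{Binomial}(q-2,p)$ mass at $j-1$. So \eqref{e:bin} gives, for $2\le j\le q-1$,
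\[
\tau_j:=\sum_{l\ge j}(l-\nu)v_l=\bar p(j-1)v_j=p(q-j)v_{j-1}>0.
\]
Lemma \ref{l:key}(c) is linear in the mass function, so it holds for $w$ with $n=q-2$. It reads
\begin{equation}\label{e:stein}
\tau_{j+1}u_j\ge\sum_{l>j}(l-\nu)v_lu_l,\qquad1\le j\le q-2.
\end{equation}
Let $A=\tau_k^{-1}\sum_{l\ge k}(l-\nu)v_lu_l\ge0$. If $j\ge\lambda$, all the factors $l-\nu$ in \eqref{e:stein} are nonnegative. Downward induction from $j=k-1$ then gives $u_j\ge A$ for $\lambda\le j\le k-1$. Since $E(j-B)_+\ge j-\lambda$,
\[
\sum_{j=1}^{k-1}u_jE(j-B)_+\ge A\sum_{i\ge0}(t-i)_+\ge A\,\frac{t(t+1)}2.
\]

For the second sum, note that
\[
\frac{E(B-j)_+}{(j-\nu)v_j}=\frac{p}{\bar p\,(j-\nu)j(j+1)}\sum_{i\ge1}i\,\frac{b_{j+i}}{b_{j+1}}.
\]
This is nonincreasing in $j\ge k$, because $(b_x)$ is log-concave. Bounding it by its value at $j=k$ gives
\[
\sum_{j=k}^{q-1}u_jE(B-j)_+\le A\,\frac{\bar p(k-1)}{k-\nu}\,E(B-k)_+\le A\,\frac{\sigma^2+t}{t}\,E(B-k)_+.
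\]
Let $\theta=b_{k+1}/b_k<1$. Log-concavity gives $P(B\ge k+i)\le\gamma\theta^i$, so
\[
E(B-k)_+\le\frac{\gamma\theta}{1-\theta}=\frac{\gamma(q-k)p}{k+\bar p-\lambda}\le\frac{\gamma\sigma^2}{t+1}.
\]
Thus \eqref{e:exact} is nonnegative if $t^2(t+1)^2\ge2\sigma^2(\sigma^2+t)$. This holds because $t\ge1.2\sigma$ implies $t^4\ge2\sigma^4$ and $2t^3\ge2t\sigma^2$. \qed

\subsection{Proof for Proposition \ref{p:block}}

Let $F_T(x)=E[\sgn(x+T+U)]$. This function is odd, and it equals $P(|T+U|<x)$ for $x\ge0$. Write $V_n=F_{R_n}$, and let $D$ and $e$ be the largest and smallest of the weights $n_j$. We must show that $F_T(x)\le V_q(x)$ for $x\ge D$.

If $T'$ is obtained from $T$ by deleting a term of weight $d$, then
\begin{equation}\label{e:peel}
F_T(x)=\tfrac12\{F_{T'}(x+d)+F_{T'}(x-d)\}.
\end{equation}
Recursions of this kind go back to \citet{kleitman}. The variable $R_n+U$ has a symmetric unimodal density. So for $x\ge0$, the quantity $\frac12\{V_n(x+y)+V_n(x-y)\}=P(|R_n+U+y|<x)$ is nonincreasing in $|y|$. Its average over $y$ distributed as $R_d$ is $V_{n+d}(x)$. Therefore
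\begin{equation}\label{e:V}
\tfrac12\{V_{q-d}(x+d)+V_{q-d}(x-d)\}\le V_q(x)\le V_{q-d}(x),\qquad x\ge0.
\end{equation}

\subsubsection*{Reduction}
We use induction on $m$. For the empty sum, $F_T=V_0$. At $x=D$, delete a largest weight. Then \eqref{e:peel}, the induction hypothesis and \eqref{e:V} give
\begin{equation}\label{e:atD}
F_T(D)=\tfrac12F_{T'}(2D)\le\tfrac12V_{q-D}(2D)\le V_q(D).
\end{equation}
Both $F_T$ and $V_q$ are linear between consecutive integers $L$ with $q+L$ odd. So it remains to treat such integers $L>D$. For them, $F_T(L)=P(|T|<L)$ and $V_q(L)=P(|R_q|<L)$.

If $m=1$, then $V_q(L)=1$. If $L\ge D+e$, delete a smallest weight. The induction hypothesis applies at both $L+e$ and $L-e$, and \eqref{e:peel} and \eqref{e:V} give the result. We are left with $m\ge2$ and $D<L<D+e$. In this case
\[
2\le n_j\le L-1\ \text{ for all }j,\qquad L\ge3,\qquad q\le m(L-1).
\]
In particular, no weight equals one. We treat this case by direct estimates.

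\subsubsection*{Upper Bounds for $F_T(L)$}
We use two published results. First, if all weights are at least $h$, a Rademacher sum of $n$ terms falls in an open interval of length $2lh$ with probability at most the sum of the $l$ largest point masses of $R_n$ \citep{erdos}. Second, write $\langle\cdot\rangle$ for the average over $t\in[0,2\pi]$, and let
\[
W(y)=\langle|\cos t|^y\rangle=\frac{\Gamma((y+1)/2)}{\sqrt\pi\,\Gamma(y/2+1)}.
\]
The bounds $z+\frac14\le\{\Gamma(z+1)/\Gamma(z+\frac12)\}^2\le z+\frac12$ for $z\ge0$ \citep{watson} give
\begin{equation}\label{e:W}
\frac2{\pi(y+1)}\le W(y)^2\le\frac2{\pi(y+1/2)}.
\end{equation}
The largest point mass $\beta_n$ of $R_n$ is $W(n)$ for even $n$, and $W(n+1)\le W(n)$ for odd $n$.

Delete a largest weight in \eqref{e:peel}. Since $L-D<e$, Erd\H{o}s's bound with $l=1$ gives $F_T(L)\le\frac12(1+\beta_{m-1})$. Hence
\begin{equation}\label{e:const}
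F_T(L)\le\tfrac34\ \text{ if }m\ge2,\qquad F_T(L)\le\tfrac{11}{16}\ \text{ if }m\ge4,\qquad F_T(L)\le\tfrac{21}{32}\ \text{ if }m\ge6.
\end{equation}

Next let $M=L+1$, and let $r_d$ be the remainder of $M$ modulo $d$. We claim that
\begin{equation}\label{e:fourier}
F_T(L)^2\le\max_{2\le d\le L-1}\frac{M^2+r_d(d-r_d)}{\pi(q+d/2)}\le\frac{9M^2}{8\pi(q+1)}.
\end{equation}
Let $H(t)=\sin(Mt)/\sin t$ and $\psi_d(t)=|\cos dt|^{q/d}$, and let $\eta$ be one more independent fair sign. By Fourier inversion,
\[
F_T(L)\le P(|T+\eta|<M)=\Big\langle H(t)\cos t\prod_j\cos n_jt\Big\rangle\le\sum_j\frac{n_j}q\big\langle|H(t)\cos t|\,\psi_{n_j}\big\rangle.
\]
The last step is the weighted arithmetic-geometric mean inequality. It reduces the problem to equal weights, in the manner of \citet{ball}.

The Fourier coefficients of $\psi_d$ vanish outside $2d\mathbf Z$, and they are bounded in modulus by $\langle\psi_d\rangle=W(q/d)$. Since $d\ge2$, it follows that $\langle\psi_d\cos^2t\rangle=W(q/d)/2$. Since $H(t)^2=\sum_l(M-|l|)_+\cos2lt$, it also follows that
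\[
\langle\psi_dH^2\rangle\le W(q/d)\sum_{l\in\mathbf Z}(M-|l|d)_+=W(q/d)\,\frac{M^2+r_d(d-r_d)}d.
\]
The Cauchy--Schwarz inequality and \eqref{e:W} now give the first bound in \eqref{e:fourier}. For the second, $d+r_d\le M$ implies $r_d(d-r_d)\le r_d(M-2r_d)\le M^2/8$.

\subsubsection*{Lower Bounds for $V_q(L)$}
Gauss's inequality states that $P(|Z|\ge x)\le4E[Z^2]/(9x^2)$ if $Z$ is unimodal about zero \citep[see][]{puk}. Applied to $R_q+U$, it gives
\begin{equation}\label{e:gauss}
V_q(L)\ge1-\frac{4\{m(L-1)+1/3\}}{9L^2}.
\end{equation}

Next, for $s$ with the parity of $q$, we have $P(R_q=s)=\frac1\pi\int_{-\pi/2}^{\pi/2}\cos(st)\cos^qt\,dt$. Also $\cos st\ge1-s^2(1-\cos t)$, because $|\sin sz|\le|s\sin z|$ for integer $s$. Hence $P(R_q=s)\ge W(q)-s^2\{W(q)-W(q+1)\}$. The function $W$ is log-convex and $W(q+1)/W(q-1)=q/(q+1)$, so
\[
\frac{W(q+1)}{W(q)}\ge\sqrt{\frac q{q+1}}\ge1-\frac1{2q+1}.
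\]
There are $L$ values of $s$ with $|s|<L$, and their squares sum to $L(L^2-1)/3$. Therefore
\begin{equation}\label{e:lower}
V_q(L)\ge L\,W(q)\Big(1-\frac{L^2-1}{3(2q+1)}\Big).
\end{equation}

\subsubsection*{The Cases $L=3$ and $L=4$}
Erd\H{o}s's bound with $h=l=2$ gives $F_T(L)\le2\beta_{m+1}$. So $F_T(L)^2\le16/(\pi(2m+3))$.

If $L=3$, then $q=2m$ and $V_q(3)=W(2m)(3m+1)/(m+1)$. By \eqref{e:W}, it suffices that $(3m+1)^2(2m+3)\ge8(m+1)^2(2m+1)$. This is the inequality $2m^3-m^2-12m-5\ge0$, which holds for $m\ge3$. For $m=2$, use $V_4(3)=7/8$ and \eqref{e:const}.

If $L=4$, then $q$ is odd and $q\le3m$, so $F_T(4)^2\le24/(\pi(q+3))$. Also $V_q(4)=4W(q+1)(q+1)/(q+3)$. By \eqref{e:W}, it suffices that $4(q+1)^2\ge3(q+2)(q+3)$, which holds for $q\ge9$. For $q\le7$, use $V_q(4)\ge V_7(4)=7/8$ and \eqref{e:const}.

\subsubsection*{The Case $L\ge5$ with $m\le5$}
The right side of \eqref{e:gauss} increases in $L$ and decreases in $m$. It exceeds $3/4$ at $(m,L)=(3,5)$ and exceeds $11/16$ at $(m,L)=(5,7)$. By \eqref{e:const}, only $m\in\{4,5\}$ with $L\in\{5,6\}$ remains. There $q\le5(L-1)$, and both $V_{20}(5)>0.736$ and $V_{25}(6)>0.770$ exceed $11/16$.

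\subsubsection*{The Case $L\ge5$ with $m\ge6$}
By \eqref{e:const}, we are done if $V_q(L)\ge21/32=0.65625$. By \eqref{e:W}, \eqref{e:fourier} and \eqref{e:lower}, we are also done if $\frac34(L+1)\le L-L(L^2-1)/(3(2q+1))$. This is equivalent to
\begin{equation}\label{e:large}
2q+1\ge\frac{4L(L^2-1)}{3(L-3)}.
\end{equation}

Let $L\ge9$. Then \eqref{e:large} holds for $q\ge L^2-1$. For smaller $q$, \eqref{e:V}, \eqref{e:W} and \eqref{e:lower} give $V_q(L)\ge V_{L^2-1}(L)\ge\frac56\sqrt{2/\pi}>0.664$.

For $L=5,6,7,8$, condition \eqref{e:large} holds for $q\ge40,47,56,67$ respectively. Summing binomial probabilities gives
\[
V_{26}(5)>0.673,\quad V_{39}(6)>0.663,\quad V_{54}(7)>0.659,\quad V_{65}(8)>0.678.
\]
Recall that $V_q(L)$ is nonincreasing in $q$ and that $q+L$ is odd. So only nine pairs $(L,q)$ remain. For these, the table gives $V_q(L)$ rounded down, and the square root of the first bound in \eqref{e:fourier} rounded up. That bound is $40/(\pi(q+2))$ for $L=5$ and $55/(\pi(q+5/2))$ for $L=6$.
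\begin{center}
\begin{tabular}{lccccccccc}
\toprule
&\multicolumn{6}{c}{$L=5$}&\multicolumn{3}{c}{$L=6$}\\
\cmidrule(lr){2-7}\cmidrule(lr){8-10}
$q$&28&30&32&34&36&38&41&43&45\\
\midrule
$V_q(L)\ge$&.655&.638&.622&.608&.594&.582&.651&.639&.628\\
$F_T(L)\le$&.652&.631&.612&.595&.579&.565&.635&.621&.608\\
\bottomrule
\end{tabular}
\end{center}
In each column $F_T(L)<V_q(L)$. This completes the induction. \qed

\subsection{Proof for Proposition \ref{p:pos}}

(a) It suffices to treat a single block law, with block sizes $n_1,\dots,n_m$. The sum over the fair blocks is symmetric. So the law of $|S|$ does not depend on the sign of the exceptional block, and it equals the law of $|T|$. The acceptance probability is therefore $F_T(c)$, where $V_q(c)=1-\alpha$. If $c\ge D$, Proposition \ref{p:block} gives $F_T(c)\le1-\alpha$. If $c<D$, the equality in \eqref{e:atD} gives $F_T(c)\le F_T(D)\le1/2\le1-\alpha$.

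(b) A partition with $q-1$ blocks has sizes $(2,1,\dots,1)$. Let $Z=R_{q-2}+U$ have density $f$. Then $F_T(c)=P(|Z+2|<c)$ and $V_q(c)=\frac12\{F_T(c)+P(|Z|<c)\}$. Hence
\[
2\{V_q(c)-F_T(c)\}=\int_{c-1}^{c+1}\{f(y-1)-f(y+1)\}\,dy=\int_{|c-1|}^{c+1}\{f(y-1)-f(y+1)\}\,dy,
\]
since the integrand is odd. The integrand is nonnegative for $y>0$ and positive almost everywhere on $(1,q)$. As $0<c<q+1$, the last range of integration meets $(1,q)$ in an interval. So $F_T(c)<1-\alpha$. In case (ii) with $\Sigma$ not diagonal, some $J_{ij}$ is positive almost surely. The term of the expansion that imposes only $s_i=s_j$ then has positive weight.

(c) Take two independent clusters of $d$ standard normal variables, with correlation $\rho\in(0,1)$ within each cluster. This model satisfies (i) and (ii). Choose $d$ so large that $P(R_{2d}=0)\le1-\alpha$. Then $c\ge1$, so the test never rejects when $S=0$. As $\rho\to1$, $P(S=0)\to1/2$. Hence $E[\phi_2]<\alpha$ for $\rho$ close to $1$. \qed

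\end{document}
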